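\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\va}{\varphi}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\bin}{\mathrm{bin}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{Profile Entropy and Profile Dimension:\\ A Short Proof of Their Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erasing the order and the symbol names of a sample leaves its profile. Hao and Orlitsky showed that for every discrete distribution, with high probability, the entropy of the profile equals the number of distinct frequencies in the sample, up to logarithmic factors. We derive this theorem from two short arguments about fair coins. The key observation is that under Poisson sampling, a profile with $k$ distinct frequencies has probability at most $2^{-k/2}$, whatever the distribution. The proof a) is self-contained and needs no case analysis of the distribution; b) gives explicit constants at every confidence level; c) extends to joint profiles of several samples.
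\end{abstract}

\tableofcontents

\section{Introduction}

Many guarantees in distribution learning improve when the unknown distribution is simple. To compare such guarantees, one must know how their measures of simplicity are related.

Take for instance the number of distinct symbol frequencies in a sample. It can be read off the data, and it bounds the excess loss of the distribution estimator in~\cite{HO19}. The entropy of the multiset of frequencies looks like a different measure, since it depends on a complicated law on integer partitions. Yet the main theorem of Hao and Orlitsky~\cite[Theorem~1]{HO20} says that the two agree up to logarithmic factors.

This paper gives a short proof of that theorem. We first fix notation and describe the earlier proof.

\subsection{Profiles, Their Dimension, and Their Entropy}

Let $p$ be a distribution over a finite or countably infinite alphabet $\cX$, and draw $n$ independent symbols from it. A symbol's \emph{multiplicity} is its number of occurrences, and the positive multiplicities form a multiset $\Phi^n$, the \emph{profile}. The possible values of $\Phi^n$ are partitions of $n$, called profiles of \emph{length} $n$.

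For a profile $\bphi$, the \emph{prevalence} $\va_i(\bphi)$ counts its elements equal to $i$, and the \emph{dimension} $\cD(\bphi)$ counts its distinct elements. Set $\cD_n:=\cD(\Phi^n)$, which is always at least $1$. The \emph{profile entropy} is the Shannon entropy $H(\Phi^n)$. Logarithms and entropies are in base $2$.

Write $h:=\lfloor H(\Phi^n)\rfloor+1$. The theorem of Hao and Orlitsky states that for every $p$,
\begin{equation}\label{eq:HO}
h=\tilde\Theta(\cD_n)\quad\text{with probability at least } 1-\mathcal O(1/\sqrt n),
\end{equation}
where $\tilde\Theta$ means equality up to powers of $\log n$, uniformly in $p$ and $\cX$.

\subsection{Applications and Prior Works}

\subsubsection*{Significance}

In~\cite{HO20}, relation~\eqref{eq:HO} turns bounds involving $\cD_n$ into bounds involving profile entropy. It does so for competitive distribution estimation, for property estimation by profile maximum likelihood~\cite{OSVZ04}, and for profile compression. Efficient estimators with profile-entropy guarantees appear in~\cite{ACSS20,CJSS22}.

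\subsubsection*{The Earlier Proof}

We know of no proof of~\eqref{eq:HO} other than that of Hao and Orlitsky. They bound the entropy from above by a code, and obtain concentration of $\cD_n$ from Poisson sampling and negative association.

Most of their work goes into the entropy lower bound. They split the symbol probabilities into ranges, define a proxy $H^{\mathcal S}_n(p)$ from the number of symbols in each range, and compare the proxy with the dimension. To compare it with the entropy, they decouple distant ranges by tail bounds and apply the chain rule within each range. The resulting terms are handled in three regimes, using local Poisson estimates, two lower bounds on binomial entropy, and the Shepp--Olkin monotonicity theorem of Hillion and Johnson~\cite{HJ19}.

We keep their code and their use of Poisson sampling, a standard device~\cite[Chapter~5]{MU05}. Everything in the preceding paragraph is replaced by Theorem~\ref{thm:point} below.

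\subsubsection*{Related Techniques}

Extracting a fair coin from each of several independent variables and conditioning on the rest is a classical route to anti-concentration, associated with Kolmogorov and Rogozin; see~\cite{AGKW09}. Point probabilities of histograms of independent variables are bounded in~\cite[Lemma~3]{Xia20} and~\cite[Proposition~5.21]{BHK26}. Those bounds require a lower bound on the probability of every category, which is unavailable here. Our contribution is to extract the coins from the \emph{parity} of the multiplicities, which works for all $p$ at once.

Concentration of the number of distinct values among independent variables is well known. It follows, with better constants than ours, from the self-bounding inequality of~\cite{BLM00}. To stay self-contained, we prove the little that is needed by randomly exchanging the coordinates of two independent copies. This symmetrization goes back to Vapnik and Chervonenkis~\cite{VC71}, and we pass from two copies to the mean by Jensen's inequality, as Panchenko does~\cite{Pan03}.

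\section{New Results}

Complete proofs are in Appendix~\ref{app:main}. Apart from elementary facts on Poisson variables, they use only the inequalities of Markov and Jensen, Stirling's bound $n!\le e\sqrt n\,(n/e)^n$, and the fact that entropy is at most the expected length of any binary prefix-free code.

\subsection{Equivalence of Dimension and Entropy}

We prove~\eqref{eq:HO} in the following explicit form.

\begin{Theorem}[Dimension and entropy]\label{thm:main}
Let $n\ge1$, $\delta\in(0,1)$, and $L:=\log(16n/\delta)$. For every distribution $p$, with probability at least $1-\delta$,
\[
\cD_n\le 10\,\bigl(H(\Phi^n)+L\bigr)
\qquad\text{and}\qquad
H(\Phi^n)\le 10\,(\cD_n+L)\log(2n).
\]
Moreover,
\begin{equation}\label{eq:mean}
\tfrac12\,\E[\cD_n]-\tfrac12\log(8n)\ \le\ H(\Phi^n)\ \le\ 2\log(2n)\cdot\E[\cD_n].
\end{equation}
\end{Theorem}

To recover~\eqref{eq:HO}, take $n\ge2$ and $\delta=1/\sqrt n$, so that $L=4+\frac32\log n$. Since $\cD_n\ge1$ and $\max\{1,H(\Phi^n)\}\le h\le H(\Phi^n)+1$, with probability at least $1-1/\sqrt n$,
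\[
\frac{\cD_n}{10(1+L)}\ \le\ h\ \le\ 11(1+L)\log(2n)\cdot\cD_n .
\]

Three remarks: 1) Any polynomially small $\delta$ gives the same conclusion with different constants. 2) The lower bound in~\eqref{eq:mean} loses a constant factor and an additive logarithm, whereas the route through $H^{\mathcal S}_n(p)$ loses a factor $\sqrt{\log n}$. 3) The logarithm in the upper bound of~\eqref{eq:mean} is necessary. If $p$ is uniform on two symbols, then $\cD_n\le2$, while every profile has probability at most $2/\sqrt n$, so $H(\Phi^n)\ge\frac12\log n-1$.

\subsection{Anti-Concentration of Profiles}

The entropy lower bound holds because no distribution can make a given high-dimensional profile likely.

\begin{Theorem}[Profile probability]\label{thm:point}
For every distribution $p$ and every profile $\bphi$ of length $n$,
\[
\Pr(\Phi^n=\bphi)\le\sqrt{8n}\cdot2^{-\cD(\bphi)/2}.
\]
\end{Theorem}

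The factor $\sqrt{8n}$ is the price of returning from a Poisson sample size to a fixed one. For a bound on point probabilities this return takes one line, so we never need to compare the entropies of the two sampling models.

\section{Extension and Conclusion}

\subsection{Joint Profiles of Several Samples}

Draw $d$ independent samples of sizes $n_1,\dots,n_d\ge1$ from distributions $p_1,\dots,p_d$ over $\cX$, and let $n:=\sum_j n_j$. Each observed symbol now has a nonzero vector of $d$ multiplicities. The joint profile $\Phi$ is the multiset of these vectors, and $\cD(\Phi)$ counts the distinct ones. Hao and Orlitsky~\cite[Section~3.1]{HO20} suggest that many of their results may carry over to this setting. Appendix~\ref{app:joint} confirms this for the equivalence.

\begin{Theorem}[Joint profiles]\label{thm:joint}
Let $\delta\in(0,1)$ and $L_d:=\log\bigl(2(8n)^d/\delta\bigr)$. With probability at least $1-\delta$,
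\[
\cD(\Phi)\le10\,\bigl(H(\Phi)+L_d\bigr)
\qquad\text{and}\qquad
H(\Phi)\le5(d+1)\bigl(\cD(\Phi)+L_d\bigr)\log(2n).
\]
\end{Theorem}

\subsection{Concluding Remarks}

Each distinct frequency takes $\mathcal O(\log n)$ bits to record. Under Poisson sampling, at least half of the distinct frequencies also cost one fair coin toss each. These two facts, together with concentration of the dimension, account for the equivalence. The proxy $H^{\mathcal S}_n(p)$ remains useful for evaluating profile entropy on specific families, but the equivalence does not depend on it.

\appendix

\section{Proof of the Equivalence}\label{app:main}

We set up Poisson sampling, give the two coin arguments, and then deduce Theorem~\ref{thm:main}.

\paragraph{Poisson sampling}
A \emph{Poisson vector} is a family $N=(N_x)_{x\in\cX}$ of independent variables $N_x\sim\Poi(np_x)$. Its total is $\Poi(n)$, so almost surely it has finitely many positive entries. They form a profile, whose prevalences and dimension we write as $\va_i(N)$ and $\cD(N)$.

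Conditioned on having total $n$, the vector $N$ is multinomial, and its profile has the law of $\Phi^n$. By Stirling's bound and $e^2<8$,
\begin{equation}\label{eq:poi}
\Pr\Bigl(\sum_xN_x=n\Bigr)=\frac{e^{-n}n^n}{n!}\ge\frac1{\sqrt{8n}}.
\end{equation}
This conditioning therefore multiplies the expectation of a nonnegative variable by at most $\sqrt{8n}$.

\subsection{Profile Probability and Its Decay}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Split the distinct elements of $\bphi$ into odd and even, and let $S$ be a largest of the two classes, so that $|S|\ge\cD(\bphi)/2$. A $\Poi(\lambda)$ variable is odd with probability $(1-e^{-2\lambda})/2$, and is positive and even with probability $(1-e^{-\lambda})^2/2$. Hence
\[
\Pr(N_x\in S)\le\tfrac12\qquad\text{for every }x\in\cX .
\]
This makes the following two-stage experiment well defined.
\begin{enumerate}
\item Independently, each symbol $x$ receives at most one ticket. For each $i\in S$, it receives a ticket marked $i$ with probability $2\Pr(N_x=i)$.
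\item Each ticket is kept or discarded according to its own fair coin.
\end{enumerate}
The expected number of tickets is at most $2\sum_x\Pr(N_x\ge1)\le2n$, so almost surely there are finitely many. Let $Z_i$ count the kept tickets marked $i$. Symbol $x$ keeps such a ticket with probability $\Pr(N_x=i)$, independently of the other symbols. Thus $(Z_i)_{i\in S}$ has the same law as $(\va_i(N))_{i\in S}$.

Condition on the first stage. The $Z_i$ depend on disjoint sets of coins, so they are independent. Each $Z_i$ equals the \emph{positive} integer $\va_i(\bphi)$ with probability at most $1/2$. Indeed, this is impossible if no ticket is marked $i$. Otherwise, once all but one of these tickets' coins are fixed, at most one face of the last coin gives the required count. Therefore
\[
\Pr(N\text{ has profile }\bphi)\le\Pr\bigl(Z_i=\va_i(\bphi)\text{ for all }i\in S\bigr)\le2^{-|S|}\le2^{-\cD(\bphi)/2},
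\]
and~\eqref{eq:poi} gives the theorem.
\end{proof}

\subsection{Profile Dimension and Its Mean}

\begin{Lemma}\label{lem:conc}
Let $m:=\E[\cD_n]$ and $L:=\log(16n/\delta)$. With probability at least $1-\delta$,
\[
\cD_n\le5(m+L)\qquad\text{and}\qquad m\le5(\cD_n+L).
\]
\end{Lemma}

\begin{proof}
Take two independent Poisson vectors $U$ and $V$. For each $x$, toss a fair coin to decide whether to exchange $U_x$ and $V_x$. The resulting vectors $N$ and $N'$ are again independent Poisson vectors.

Condition on $U$ and $V$, and let $K$ be the number of distinct positive values in the two together. For each such value, pick a symbol at which it occurs. No symbol is picked more than twice, so we can retain $k\ge K/2$ values whose symbols are distinct. For each retained value, fix a face of its symbol's coin that places the value in $N$. The number $B$ of these coins that show the fixed face is $\bin(k,1/2)$. Since $\cD(N)\ge B$ and $\cD(N')\le K$,
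\[
\E\Bigl[2^{\cD(N')/5-\cD(N)}\Bigm|U,V\Bigr]
\le2^{K/5}\Bigl(\frac34\Bigr)^{K/2}
=\Bigl(\frac{243}{256}\Bigr)^{K/10}\le1 .
\]
Average over $U,V$ and apply~\eqref{eq:poi} to both $N$ and $N'$. For an independent copy $\cD_n'$ of $\cD_n$, this gives $\E[2^{\cD_n'/5-\cD_n}]\le8n$. Jensen's inequality, applied to either copy, yields
\[
\E\bigl[2^{\cD_n/5-m}\bigr]\le8n
\qquad\text{and}\qquad
\E\bigl[2^{m/5-\cD_n}\bigr]\le8n .
\]
By Markov's inequality, each exponent exceeds $L$ with probability at most $8n\cdot2^{-L}=\delta/2$.
\end{proof}

\subsection{Profile Entropy and Its Two Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Keep the notation $m=\E[\cD_n]$.

\smallskip\noindent\textbf{A. Bounding the entropy from below.}
By Theorem~\ref{thm:point},
\[
H(\Phi^n)=\sum_{\bphi}\Pr(\Phi^n=\bphi)\log\frac1{\Pr(\Phi^n=\bphi)}\ge\frac m2-\frac12\log(8n).
\]

\noindent\textbf{B. Bounding the entropy from above.}
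As in~\cite{HO20}, encode $\bphi$ by listing the $\cD(\bphi)$ pairs $(i,\va_i(\bphi))$ with $\va_i(\bphi)>0$. Order them by $i$, and write each integer with $\lfloor\log n\rfloor+1\le\log(2n)$ bits. The list ends exactly when the running sum of $i\cdot\va_i(\bphi)$ reaches $n$, so the code is prefix-free. Hence $H(\Phi^n)\le2m\log(2n)$, which completes~\eqref{eq:mean}.

\smallskip\noindent\textbf{C. Passing from the mean to the sample.}
On the event of Lemma~\ref{lem:conc}, steps A and B and the inequality $\log(8n)\le L$ give
\[
\cD_n\le5(m+L)\le10\bigl(H(\Phi^n)+L\bigr)
\]
and
\[
H(\Phi^n)\le2m\log(2n)\le10(\cD_n+L)\log(2n).\qedhere
\]
\end{proof}

\section{Extension to Joint Profiles}\label{app:joint}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let each $N_x$ consist of $d$ independent coordinates with laws $\Poi(n_jp_j(x))$, and set $m:=\E[\cD(\Phi)]$. The $d$ totals equal $n_1,\dots,n_d$ with probability at least $(8n)^{-d/2}$, which replaces~\eqref{eq:poi}.

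In the proof of Theorem~\ref{thm:point}, call a nonzero vector odd or even according to its coordinate sum. The coordinate sum of $N_x$ is Poisson, so again $\Pr(N_x\in S)\le1/2$. The same ticket experiment gives $\Pr(\Phi=\bphi)\le(8n)^{d/2}\,2^{-\cD(\bphi)/2}$, and step A gives $m\le2H(\Phi)+L_d$.

The proof of Lemma~\ref{lem:conc} applies with nonzero vectors in place of positive values and $(8n)^d$ in place of $8n$. With probability at least $1-\delta$, we thus have $\cD(\Phi)\le5(m+L_d)$ and $m\le5(\cD(\Phi)+L_d)$.

In step B, a vector and its prevalence take $d+1$ integers in $[0,n]$. List these pairs lexicographically. The list ends exactly when the running sum of prevalence times coordinate sum reaches $n$, so $H(\Phi)\le(d+1)\,m\log(2n)$. Combining these bounds as in step C proves the theorem.
\end{proof}

\end{document}
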